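# Exchangeable Coalescents with Gibbs Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-homogeneous exchangeable coalescents whose state is a Gibbs partition at two distinct positive times are determined. They are the Bolthausen–Sznitman coalescent, a degenerate family with two boxes (both possibly with total collapse), and an infinite-dimensional family of genus $-1$, which contains Kingman's coalescent and has explicit transition probabilities. The proof rests on a description of all fully supported Gibbs partitions that commute under coagulation. For a range of its parameters, Gnedin's species sampling model is identified as the transition law of a time-inhomogeneous coalescent.

## 1. Introduction

The Ewens–Pitman partitions $\Pi^{\alpha,\theta}$ remain tractable when their boxes are merged at random (see [4, 19] for background). Think of a partition $\Pi$ of $\mathbb N$ as an allocation of balls in boxes, with the boxes numbered in the order of their least elements. Given an independent partition $\Pi'$, unite boxes $i$ and $j$ of $\Pi$ whenever $i$ and $j$ share a box of $\Pi'$. The result is the *coagulation* $\Pi*\Pi'$. For instance, coagulating $\{1,4\},\{2\},\{3,5\}$ by $\{1,3\},\{2\}$ gives $\{1,3,4,5\},\{2\}$. Pitman [18, Theorem 12] proved that
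$$\Pi^{\alpha,\theta}*\Pi^{\beta,\theta/\alpha}\stackrel d=\Pi^{\alpha\beta,\theta},\qquad 0<\alpha<1,\quad 0\le\beta<1,\quad \theta>-\alpha\beta. \tag{1}$$
We call the two factors on the left a *Pitman pair*. For $\theta=0$ the identity is the semigroup property of the Bolthausen–Sznitman coalescent [6], whose state at time $t$ is distributed as $\Pi^{e^{-t},0}$.

An exchangeable partition is *Gibbs* of *genus* $\alpha\in[-\infty,1)$ if each partition of $[n]=\{1,\dots,n\}$ with box sizes $n_1,\dots,n_k$ has probability of the form
$$v_{n,k}\prod_{j=1}^k(1-\alpha)_{n_j-1}.$$
Here $(x)_m$ is the rising factorial, and the product is read as $1$ for $\alpha=-\infty$ [9]. The Bolthausen–Sznitman coalescent is Gibbs at all times. So is Kingman's coalescent, with genus $-1$ [16]. Both are *exchangeable coalescents*, or $\Xi$-coalescents [17, 20], a class in which many groups of boxes may merge at once and explicit laws at fixed times are rare. Which other members of the class have laws of product form?

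Earlier work approaches this question from several sides. Kingman's coalescent run with a subordinator was studied in [5, 11], and coalescents with Dirichlet mergers in [7, 10]. The extensions of (1) in [13, 14, 15] either leave the Gibbs class or make the two factors dependent. Gibbs partitions of a fixed finite set evolving by binary splitting or merging are treated in [3]. The closest rigidity result is that of [1]: among $\Lambda$-coalescents, only Kingman's has a Gibbs *allelic* partition. It concerns the partition created by mutations, rather than the state of the coalescent.

The present paper answers the question, starting from Gnedin's model with finitely many types [8]. We show that this model is the coagulation of two Fisher partitions with formal, possibly complex, numbers of species. This gives a counterpart of (1) in genus $-1$. The main result, Theorem 5, is that a time-homogeneous exchangeable coalescent which is Gibbs at two distinct positive times is Gibbs at all times, and is one of the following:

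- a superposition of Kingman's coalescent and mergers directed by uniform Dirichlet partitions;
- the Bolthausen–Sznitman coalescent at some speed, possibly with collapse into one box at a constant rate;
- a coalescent with mergers into two boxes of symmetric beta or equal frequencies, again possibly with collapse.

One time does not suffice. For fully supported Gibbs partitions we also determine all commuting pairs, and show that a Gibbs product can arise only from genus $-1$ or, up to trivial components, from a Pitman pair (Theorem 4). This yields a similar dichotomy for time-inhomogeneous coalescents with fully supported Gibbs increments (Theorem 6).

## 2. Coagulation and Gibbs partitions

We identify an exchangeable partition with its partition probability function (EPPF). Thus $p(\pi)=p(n_1,\dots,n_k)$ is the probability of a given partition $\pi$ of $[n]$ with these box sizes. It will be useful to drop positivity. Call a symmetric complex-valued function $p$ *consistent* if
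$$p(n_1,\dots,n_k)=p(n_1,\dots,n_k,1)+\sum_{j=1}^kp(n_1,\dots,n_j+1,\dots,n_k).$$
Coagulation is the bilinear operation
$$(p*p')(\pi)=\sum_{\sigma\le\pi}p(\sigma)\,p'(\pi/\sigma), \tag{2}$$
where $\sigma$ runs over the refinements of $\pi$, and $\pi/\sigma$ is the induced partition of the boxes of $\sigma$.

Let $M_n(p)$ be the triangular matrix with entries $p(\pi/\sigma)$, indexed by partitions of $[n]$. Then $M_n(p*p')=M_n(p)M_n(p')$. Consistency says that restriction from $[n+1]$ to $[n]$ intertwines $M_{n+1}(p)$ with $M_n(p)$. Hence the consistent functions form an associative algebra. Its unit is the singleton partition $I$, and the one-box partition $O$ satisfies $O*p=p*O=p(1)O$. The numbers
$$\mu_n(p):=p(1,\dots,1)\qquad(n\text{ ones})$$
are multiplicative in $p$, and $\mu_1(p),\dots,\mu_n(p)$ are the eigenvalues of $M_n(p)$.

A *generator* is a real consistent function $q$ with $q(1)=0$ which is nonnegative except at the singleton partitions. Its values there are $\mu_n(q)=-g_n$, where $g_n$ is the total merger rate of $n$ boxes. The time-homogeneous exchangeable coalescents started from $I$ are the processes with laws $p_t=\exp(tq)$ [20]. Since $M_n(q)$ has real eigenvalues, Hermite interpolation of the logarithm gives:

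**(L)** For each $t>0$, the law $p_t$ determines $q$. On the partitions of any fixed $[n]$, the generator agrees with a polynomial in $p_t$.

To treat all genera together, put $a=1/(1-\alpha)\in[0,\infty)$ and rescale the Gibbs form as
$$p(n_1,\dots,n_k)=V_{n,k}\prod_{j=1}^kw_{n_j}(a),\qquad w_r(a)=\prod_{i=0}^{r-2}(1+ia).$$
We speak of genus $\alpha$ for any consistent function of this form. Consistency amounts to
$$V_{n,k}=\bigl(k+(n-k)a\bigr)V_{n+1,k}+V_{n+1,k+1}. \tag{3}$$
By (3), each diagonal $n-k=\text{const}$ determines the next one. So the whole array is a linear function of the sequence $\mu_n=V_{n,n}$. In particular $kV_{k+1,k}=\mu_k-\mu_{k+1}$.

Both $I$ and $O$ are Gibbs of every genus. By [9, Theorem 12], a Gibbs partition of genus $\alpha$ is a mixture of these two and of the following extreme partitions:

- for $\alpha<0$, Fisher's partitions with $\varkappa=2,3,\dots$ boxes and symmetric Dirichlet$(|\alpha|)$ frequencies (equal frequencies if $\alpha=-\infty$);
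- for $\alpha\ge0$, partitions with infinitely many boxes of positive frequency, which for $\alpha=0$ are the $\Pi^{0,\theta}$.

The *core* of a Gibbs partition is its conditional law given that it is neither $I$ nor $O$, provided this event has positive probability. The core is Gibbs of the same genus. The *width* $\varkappa\in\{2,3,\dots,\infty\}$ is the essential supremum of the number of boxes in the core. For $2\le k<n$ we have $V_{n,k}>0$ exactly when $k\le\varkappa$. The width is infinite if and only if all the $V_{n,k}$ are positive, and we then call the partition *fully supported*.

## 3. Construction of the coalescents

In genus $-1$ we keep the form $v_{n,k}\prod n_j!$. The sum of $\prod n_j!$ over the partitions of $[n]$ with $k$ boxes is the Lah number $d_{n,k}=\binom{n-1}{k-1}n!/k!$. Hence
$$\sum_jd_{r,j}\,j!\,z^j=r!\,z(1+z)^{r-1}.$$
Apply this within each box of $\pi$ in (2). The product of two functions of the above form is again of this form, with weights
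$$v''_{n,k}=\sum_{j=k}^n\binom{n-k}{j-k}v_{n,j}\,v'_{j,k}. \tag{4}$$
So the consistent functions of genus $-1$ form a subalgebra. Its elements are determined by the multiplicative sequence $(\mu_n)$, and therefore *this subalgebra is commutative*.

For complex $z\ne-1,-2,\dots$, let $F_z$ be the consistent function of genus $-1$ with
$$v_{n,k}=\frac{(z-1)(z-2)\cdots(z-k+1)}{(z+1)_{n-1}}.$$
For $z=\varkappa\in\mathbb N$ this is Fisher's partition $\Pi^{-1,\varkappa}$, and $F_1=O$. Gnedin's function $G_{\gamma,\zeta}$ has the weights
$$v_{n,k}=\frac{(\gamma)_{n-k}\prod_{i=1}^{k-1}(i^2-\gamma i+\zeta)}{\prod_{m=1}^{n-1}(m^2+\gamma m+\zeta)}.$$
It is consistent whenever the denominators are nonzero, by the identity
$$(n-k+\gamma)(n+k)+k^2-\gamma k+\zeta=n^2+\gamma n+\zeta$$
of [8]. It is a fully supported EPPF when
$$\gamma>0\quad\text{and}\quad k^2-\gamma k+\zeta>0\ \text{ for all }k\in\mathbb N. \tag{5}$$

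**Theorem 1.** *If $x^2+\gamma x+\zeta=(x+z_1)(x+z_2)$ has no root in $\mathbb N$, then*
$$G_{\gamma,\zeta}=F_{z_1}*F_{z_2}. \tag{6}$$
*Moreover:*

(a) *The EPPFs $p_{s,t}=G_{t-s,\,-st}$, for $-1<s<t<1$, satisfy $p_{r,s}*p_{s,t}=p_{r,t}$.*

(b) *Under (5), $G_{\gamma,\zeta}$ is the law of a homogeneous exchangeable coalescent at an independent standard exponential time if and only if $\gamma\le1$. The merger rates are then*
$$q(n_1,\dots,n_k)=\frac{\gamma(1-\gamma)_{n-k-1}\prod_{i=1}^{k-1}(i^2+\gamma i+\zeta)}{\prod_{m=1}^{n-1}(m^2-\gamma m+\zeta)}\prod_{j=1}^kn_j!,\qquad k<n. \tag{7}$$

*Proof.* Both sides of (6) have genus $-1$, and both have
$$\mu_n=\prod_{i=1}^{n-1}\frac{(i-z_1)(i-z_2)}{(i+z_1)(i+z_2)}.$$
So they coincide. In the same way $F_z*F_{-z}=I$ and $G_{\gamma,\zeta}*G_{-\gamma,\zeta}=I$, whenever the factors are defined.

In (a), the quadratic in (5) is $(k+s)(k-t)>0$, so $p_{s,t}$ is an EPPF. The composition rule follows from $p_{s,t}=F_{-s}*F_t$.

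In (b), the law at the exponential time is $\int_0^\infty e^{-t}p_t\,dt=(I-q)^{-1}$. The only candidate is therefore $q=I-G_{-\gamma,\zeta}$, which is (7). This function is consistent with $q(1)=0$, and the values (7) are all nonnegative exactly when $\gamma\le1$. ∎

Part (a) defines a time-inhomogeneous coalescent with a sequential transition rule. To pass from time $s$ to time $t$, treat the current boxes as balls. When $n$ of them have been sorted into $k$ groups of sizes $n_1,\dots,n_k$, the next one

- joins group $j$ with probability $\dfrac{(n_j+1)(n-k+t-s)}{(n-s)(n+t)}$,
- starts a new group with probability $\dfrac{(k+s)(k-t)}{(n-s)(n+t)}$.

In the language of [2], a hierarchy of Gnedin priors with these matched parameters reduces to a single Gnedin prior. For $\gamma=1$, formula (7) allows only binary mergers, at rate $2/\zeta$ per pair. Thus $G_{1,\zeta}$, for $\zeta>0$, is Kingman's coalescent at an exponential time.

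## 4. Mixture representation and transition probabilities

Let $q_\infty$ be Kingman's generator, with unit rate per pair. It has genus $-1$. Write $K_n(t)$ for the number of boxes occupied by the first $n$ balls at time $t$.

**Theorem 2.** *The generators of genus $-1$ are exactly*
$$q=\lambda q_\infty+\sum_{\varkappa\ge1}\nu_\varkappa(F_\varkappa-I),\qquad \lambda,\nu_\varkappa\ge0,\quad\sum_\varkappa\nu_\varkappa/\varkappa<\infty. \tag{8}$$
*For such a generator, $p_t(n_1,\dots,n_k)=\mathbb P(K_n(t)=k)\prod n_j!/d_{n,k}$, where*
$$\mathbb P(K_n(t)=k)=\sum_{j=k}^ne^{-g_jt}\,\frac{(-1)^{j-k}(2j-1)(k)_{j-1}\,n!}{k!\,(j-k)!\,(n-j)!\,(n)_j} \tag{9}$$
*and*
$$g_j=\lambda\binom j2+\sum_\varkappa\nu_\varkappa\Bigl(1-\prod_{i=1}^{j-1}\frac{\varkappa-i}{\varkappa+i}\Bigr).$$

*Proof.* Put $q_\varkappa=(\varkappa+1)(F_\varkappa-I)/2$, so that $q_\varkappa(2)=1$. Since $F_\varkappa(n_1,\dots,n_k)\sim\varkappa^{k-n}\prod n_j!$, we have $q_\varkappa\to q_\infty$ pointwise. Hence (8) converges to a generator of genus $-1$.

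Conversely, let $q$ have genus $-1$. By (4) so does $p_t$, which is therefore a mixture of $I$ and the $F_\varkappa$. Thus
$$(p_t-I)/t=\int q_\varkappa\,m_t(d\varkappa)$$
for a measure $m_t$ of total mass $p_t(2)/t$. This mass tends to $q(2)$ as $t\to0$. A weak limit point of $m_t$ on the compact space $\mathbb N\cup\{\infty\}$ gives (8).

By (3), $d_{n,k}v_{n,k}$ is a linear combination of $\mu_1,\dots,\mu_n$ with universal coefficients. For Kingman's coalescent, (9) is Tavaré's formula [21]. The functions $e^{-\binom j2t}$, $j\ge1$, are linearly independent, so that formula identifies the coefficients. Now substitute $\mu_j=e^{-g_jt}$. ∎

For subordinated Kingman coalescents, the Dirichlet form of the mergers and the substitution in (9) are known [5, 11]. The family (8) is larger. For example, $F_2-I$ has $g_2<g_3=g_4$, which subordination cannot produce.

Kingman [16] showed that his coalescent, given the number of boxes, has a law that does not depend on time. Under a nondegeneracy condition this property characterizes (8), with no product form assumed.

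**Theorem 3.** *Suppose that $q(2,1,\dots,1)>0$ for every number of ones. Then the conditional law of the partition of $[n]$ given $K_n(t)=k$ is independent of $t>0$, for all $n$ and $k$, if and only if $q$ has the form (8).*

*Proof.* One direction is in Theorem 2. For the other, we show by induction on $n-k$ that $r(\pi):=q(\pi)/\prod n_j!$ depends only on $n$ and $k$. This is trivial for $n-k\le1$.

For $n-k\ge2$, decompose $p_t(\pi)$ according to the sequence of states visited. The direct jump contributes $q(\pi)f_1(t)$, where $f_1(t)\sim t$ as $t\to0$. By the induction hypothesis and (4), which does not use consistency, the longer paths contribute $f_2(t)\prod n_j!$. Both functions depend only on $n$ and $k$. Also $f_2(t)=O(t^2)$, and $f_2>0$ because of the binary mergers. So $f_1$ and $f_2$ are linearly independent. By assumption the functions $r(\pi)f_1+f_2$, for fixed $n$ and $k$, are proportional. Hence they are equal. ∎

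## 5. Two factors of arbitrary genus

Let $p,p'$ be Gibbs partitions with genera $\alpha,\beta$, parameters $a=1/(1-\alpha)$ and $b=1/(1-\beta)$, and arrays $V,V'$. We separate the role of the genera from that of the arrays.

In $\mathcal P=\mathbb R[x,y]$ define
$$H_r=\sum_\sigma x^{r-|\sigma|}y^{|\sigma|-1}\,w_{|\sigma|}(b)\prod_{C\in\sigma}w_{\#C}(a),$$
where $\sigma$ runs over the partitions of $[r]$ and $|\sigma|$ is its number of boxes. Define a linear functional on forms of degree $n-k$ by
$$L_{n,k}(x^{n-j}y^{j-k})=V_{n,j}V'_{j,k}.$$
Then (2) reads
$$(p*p')(n_1,\dots,n_k)=L_{n,k}(H_{n_1}\cdots H_{n_k}).$$
Adding ball $r+1$ to an old or a new box of $\sigma$ gives
$$H_{r+1}=(D+u)H_r,\qquad u=x+y,\qquad D=ax^2\,\partial_x+(xy+by^2)\,\partial_y.$$

Let $\mathcal A=\mathbb R[\xi_2,\xi_3,\dots]$, graded by $\deg\xi_r=r-1$, with the derivation $\partial\xi_r=\xi_{r+1}-\xi_2\xi_r$. The homomorphism $\varphi:\mathcal A\to\mathcal P$ sending $\xi_r$ to $H_r$ satisfies $\varphi\partial=D\varphi$. Its image $\mathcal R$ is generated by $u,Du,D^2u,\dots$.

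For $k\ge d$, a monomial $\xi_{n_1}\cdots\xi_{n_m}$ of degree $d$ encodes box sizes for a partition of $[k+d]$ into $k$ boxes, on appending $k-m$ singletons. Evaluating an EPPF at these sizes, and extending linearly, defines $\langle\,\cdot\,,f\rangle_k$ for homogeneous $f\in\mathcal A$ of degree $d$. In this notation
$$\langle p*p',f\rangle_k=L_{k+d,k}(\varphi f). \tag{10}$$
We say that $L$ *annihilates* a graded subspace of $\mathcal P$ if $L_{k+d,k}$ vanishes on its part of degree $d$ for all $d$ and all $k\ge\max(d,1)$.

We shall use the notation
$$A=a-\tfrac12,\qquad B=b-\tfrac12,\qquad S=Ax^2+By^2,\qquad h=By-Ax,$$
$$\ell=by-(a-1)x,\qquad \ell'=ax-(b-1)y,\qquad \eta_c=\partial\xi_2-c\,\xi_2^2 .$$
Direct calculation gives
$$\varphi\eta_c=S-(c-\tfrac12)u^2,\qquad (A+B)S=ABu^2+h^2, \tag{11}$$
$$x\,Dy-y\,Dx=xy\ell,\qquad D\ell=(ax+by)\ell. \tag{12}$$
The form $\varphi\eta_a$ is divisible by $y$, and $\varphi\eta_b$ is divisible by $x$.

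Suppose for the rest of this paragraph that $a>1$ and $b>0$, and put $c_*=ab/(a+b-1)$. Then
$$(a+b-1)\,\varphi\eta_{c_*}=-\ell\ell'. \tag{13}$$
Neither $\ell'$ nor $u$ is proportional to $\ell$. So $\ell$ divides $\varphi\eta_{c_*}$ exactly once, and does not divide $\varphi\eta_c$ for $c\ne c_*$. On the line $\ell=0$ we have $Dx=c_*ux$, $Dy=c_*uy$ and $ax+by=c_*(1+\alpha)u$. By Euler's identity, a form $Q$ of degree $d$ satisfies
$$DQ\equiv c_*(d+i\alpha)\,uQ\pmod{\ell^{i+1}}\qquad\text{if }\ell^i\mid Q, \tag{14}$$
and similarly
$$DQ\equiv b(d-i)\,uQ\pmod{x^{i+1}}\qquad\text{if }x^i\mid Q. \tag{15}$$

The first lemma recognizes an Ewens–Pitman partition from the tail of one diagonal.

**Lemma 1.** *Let $p$ be a fully supported Gibbs partition of genus $\alpha\in[0,1)$. Suppose that, for some real $\theta$ and some $m\ge1$,*
$$\frac{V_{n+1,k+1}}{V_{n,k}}=\frac{\theta+k\alpha}{\theta+n}\qquad\text{for }n=k+m\text{ and all large }k.$$
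*Then $\theta>-\alpha$, and the core of $p$ is $\Pi^{\alpha,\theta}$.*

*Proof.* Fix a large $k_0\ge2$. The array
$$C\,a^{k-n}\,\frac{\prod_{i=k_0}^{k-1}(\theta+i\alpha)}{\prod_{i=k_0}^{n-1}(\theta+i)},\qquad n\ge k\ge k_0,$$
solves (3). For a suitable $C>0$ it agrees with $V$ on the diagonal $n-k=m$, hence for all $k_0\le k\le n-m$.

Let $K_n$ be the number of boxes occupied by $[n]$. Counting only partitions with $k_0-1$ singletons, we get for large $n$
$$\mathbb P(K_n=k_0)\ge\binom n{k_0-1}w_{n-k_0+1}(a)\,V_{n,k_0}\asymp n^{-\alpha-\theta}.$$
The left side tends to zero, because the total number of boxes is $1$ or $\infty$. So $\theta>-\alpha$.

It follows that $p$ is a fixed multiple of the EPPF of $\Pi^{\alpha,\theta}$ on the events $\{k_0\le K_n\le n-m\}$. These events never occur for $I$ or $O$. Their probabilities tend to $1$ both under the core and under $\Pi^{\alpha,\theta}$. Letting $n\to\infty$ identifies the two laws. ∎

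The next lemma is the main step. It shows that linear relations among the values of $p*p'$, beyond those forced by the genera, strongly restrict both factors.

**Lemma 2.** *Let $p,p'$ be fully supported. Let $J\subset\mathcal A$ be a homogeneous ideal with $\partial J\subset J$, such that $\varphi(J)\neq0$ and $L$ annihilates $\varphi(J)$. Then:*

(i) *$a>1$ and $b>0$;*

(ii) *$\varphi(J)\supset(xy\ell)^M\mathcal P$ for some $M\ge2$;*

(iii) *if some form in $\varphi(J)$ is not divisible by $\ell^2$, the cores of $p,p'$ are a Pitman pair.*

*Proof.* Note that $\varphi(J)$ is a $D$-stable ideal of $\mathcal R$.

(i) We first exclude $(a,b)=(1,0)$, the only case in which $\ell=0$. Here $p$ is a mixture of the $\Pi^{0,\theta}$, and $p'$ is a mixture of partitions with $\varkappa$ equal frequencies. For these extremes $V_{n,j}=V_{n,n}\theta^{j-n}$ and $V'_{j,k}=V'_{k,k}\varkappa^{k-j}$, where $\theta=\infty$ and $\varkappa=\infty$ represent $I$. So for $k\ge2$ the functional $L_{n,k}$ is a positive mixture of evaluations at the points $(1/\theta,1/\varkappa)$. Let $Q\in\varphi(J)$ be a form. Since $L$ vanishes on $Q^2$ and both factors are fully supported, $Q(1/\theta,1/\varkappa)=0$ for some finite $\theta$ and infinitely many $\varkappa$. Thus $Q=0$, contrary to $\varphi(J)\ne0$.

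Now $\ell\ne0$, and we have the following fact.

**(Z)** *The common zeros in $\mathbb C^2$ of a nonzero $D$-stable graded subspace of $\mathcal P$ lie on $xy\ell=0$.*

Indeed, let $\psi$ be a complex linear form not dividing $xy\ell$. By (12) it does not divide $D\psi$. If $\psi$ divides a form exactly $i\ge1$ times, it divides the image of that form under $D$ exactly $i-1$ times. Repeating this, we reach a form in the subspace which $\psi$ does not divide.

Suppose (i) fails. Then $\ell$ has no zero with $x,y>0$. By (Z), finitely many forms $Q_i\in\varphi(J)$ have no common zero with $x,y>0$. Choose exponents $e_i$ so that $Q=\sum u^{e_i}Q_i^2\in\varphi(J)$ is homogeneous. Write $Q=x^{m}y^{m'}Q_0$, with $Q_0$ divisible by neither $x$ nor $y$. Then $Q_0$ is positive on the closed quadrant minus the origin. Pólya's theorem [12, §2.24] states that, for such a form, $u^NQ_0$ has positive coefficients when $N$ is large. All the $V_{n,j}V'_{j,k}$ are positive, so $L$ is positive on $u^NQ\in\varphi(J)$. This is a contradiction.

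(ii) By (i) we have $A>0$ and $A+B>0$, so $u,h$ are coordinates. By (11), $\mathcal R$ contains $\mathcal Z=\mathbb R[u,h^2]$, and $\mathcal P=\mathcal Z\oplus h\mathcal Z$. Write $Dh=E+\tau hu$ with $E\in\mathcal Z$ and $\tau\in\mathbb R$.

If $E=0$, comparison of the coefficients of $x^2$, $y^2$ and $xy$ gives
$$\tau=a,\qquad B(b-a)=0,\qquad B=a(b-a).$$
These force $B=0$ and $a=b$, contradicting $A>0$. So $E\ne0$.

Since $hE=\frac12D(h^2)-\tau h^2u$ lies in $\mathcal R$, we get $E\mathcal P\subset\mathcal R$. Consider the homogeneous ideal $\{Q:Q\mathcal P\subset\varphi(J)\}$ of $\mathcal P$. It contains $E\varphi(J)\neq0$, and it is $D$-stable by the Leibniz rule. By (Z) and the Nullstellensatz it contains a power of $xy\ell$.

(iii) Multiplying by $\varphi\eta_{c_*}$ if necessary, take a form $Q\in\varphi(J)$ which $\ell$ divides exactly once. We make $Q$ divisible by $(xy)^M$ while keeping this property.

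Since $a\ne c_*$, we may multiply by $(\varphi\eta_a)^M$, which supplies the factor $y^M$. If $b\ne1$, then $b\neq c_*$, and multiplication by $(\varphi\eta_b)^M$ supplies $x^M$.

If $b=1$, then $c_*=1$. When $x^i\mid Q$ and $\deg Q=d$, replace $Q$ by $DQ-(d-i)uQ$. The new form is still divisible by $y^M$, and by (15) it is divisible by $x^{i+1}$. By (14) it is congruent to $(\alpha+i)uQ$ modulo $\ell^2$, so $\ell$ still divides it exactly once. Repeat this until $x^M\mid Q$.

In both cases we obtain $(xy)^M\ell\,Q_0\in\varphi(J)$ with $\ell\nmid Q_0$. In every large degree, the forms $Q_0(\varphi\eta_{c_*})^iu^j$ with $0\le i\le M-2$ span $\mathcal P$ modulo $\ell^{M-1}$, since $\ell$ divides them exactly $i$ times. Together with (ii), this shows that $\varphi(J)$ contains all multiples of $(xy)^M\ell$ of large degree. After increasing $M$, therefore, $L$ annihilates $(xy)^M\ell\,\mathcal P$. This means that
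$$\frac{V_{n,j+1}}{V_{n,j}}=\frac{a-1}{b}\,\frac{V'_{j,k}}{V'_{j+1,k}}\qquad\text{for } n-j>M,\quad j-k\ge M,\quad n\le2k. \tag{16}$$

For large $j$ put $k=j-M$ and $n=j+M+1$, and let $r_j$ be the right side of (16). Using (16) for both $n$ and $n+1$ gives
$$V_{n,j}/V_{n+1,j}=V_{n,j+1}/V_{n+1,j+1}.$$
By (3) this equality reads
$$j+(M+1)a+r_j=j+1+Ma+r_{j+1}.$$
Hence $r_{j+1}-r_j=a-1=a\alpha$, and $r_j=a(\theta+j\alpha)$ for some $\theta$ and all large $j$. Substitution in (3), for each of the two arrays, yields
$$\frac{V_{n+1,j+1}}{V_{n,j}}=\frac{\theta+j\alpha}{\theta+n},\qquad
\frac{V'_{j+1,k+1}}{V'_{j,k}}=\frac{\theta/\alpha+k\beta}{\theta/\alpha+j}.$$
The second ratio is positive, so $\beta\ge0$. Lemma 1 now identifies the cores as $\Pi^{\alpha,\theta}$ and $\Pi^{\beta,\theta/\alpha}$, with $\theta/\alpha>-\beta$. ∎

## 6. Gibbs products and commuting pairs

For equal genera it is enough to compare the box sizes $(3,1,\dots,1)$ and $(2,2,1,\dots,1)$. This comparison was also used in [1].

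**Lemma 3.** *Two commuting Gibbs partitions of the same genus $\alpha\ne-1$, with cores of the same finite or infinite width, have the same core.*

*Proof.* Here $\varphi\eta_a=(1-2a)xy\ne0$. Applying (10) with $f=\eta_a$ to both orders of the factors gives
$$V_{k+2,k+1}V'_{k+1,k}=V'_{k+2,k+1}V_{k+1,k},\qquad k\ge2.$$
Since the widths agree, $V_{k+1,k}=CV'_{k+1,k}$ for some $C>0$ and all $k\ge2$. So $\mu_n(p-Cp')$ is constant for $n\ge2$. A Gibbs array is determined by $(\mu_n)$, hence $p-Cp'$ is a linear combination of $I$ and $O$. ∎

**Theorem 4.** *Let $p,p'$ be fully supported Gibbs partitions.*

(a) *If $p*p'$ is Gibbs, then either both factors have genus $-1$ or their cores are a Pitman pair.*

(b) *The equality $p*p'=p'*p$ holds if and only if both factors have genus $-1$, or they have the same core, or their cores are $\Pi^{\alpha,0}$ and $\Pi^{\beta,0}$ with $\alpha,\beta\in(0,1)$.*

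*Proof.* (a) Let the product have box weights $w_r(c)$. The homomorphism $\mathcal A\to\mathbb R[z]$ given by $\xi_r\mapsto w_r(c)z^{r-1}$ carries $\partial$ to $cz^2\,d/dz$. Its kernel $J$ is therefore a homogeneous $\partial$-stable ideal, and it contains $\eta_c$. By (10) and the Gibbs form of the product, $L$ annihilates $\varphi(J)$.

By (11), $\varphi\eta_c=0$ only if $A=B=0$, that is, only if both genera are $-1$. Otherwise Lemma 2(i) gives $a>1$ and $b>0$. By (13) and the remark following it, $\ell^2\nmid\varphi\eta_c$, so Lemma 2(iii) applies.

(b) Sufficiency follows from Section 3 and from (1), because $I$ and $O$ are central. For necessity, Lemma 3 settles the case of equal genera. So assume $a\ne b$.

Let $\varphi',D',L'$ correspond to the product $p'*p$, with $x$ still attached to $p$ and $y$ to $p'$. Thus $D'=by^2\partial_y+(xy+ax^2)\partial_x$, and $\ell'$ takes the place of $\ell$. We have
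$$\varphi'\xi_2=u,\qquad\varphi'\eta_c=\varphi\eta_c,\qquad DS-D'S=2xyh\ne0. \tag{17}$$

*The genera are positive.* We first show that $\varphi(\ker\varphi')\ne0$. Otherwise $\varphi'f\mapsto\varphi f$ is a well-defined homomorphism. It fixes $\mathbb R[u,S]$ pointwise and sends $Q=D'S$ to $DS$.

If $A+B=0$, then $S=Au(x-y)$ with $A\ne0$, so $u^3Q\in\mathbb R[u,S]$. This gives $DS=Q$, contrary to (17).

If $A+B\ne0$, then $\mathbb R[u,S]=\mathbb R[u,h^2]$. Let $\bar Q$ be obtained from $Q$ by changing the sign of $h$ and keeping $u$. The quadratic $(T-Q)(T-\bar Q)$ has coefficients in $\mathbb R[u,S]$, so $DS$ is also a root of it, and $DS=\bar Q$. Then $2xyh=\bar Q-Q$ is odd in $h$, so $xy$ is a linear combination of $u^2$ and $S$. This forces $A=B$, again a contradiction.

By (10) and commutation, $L$ annihilates $\varphi(\ker\varphi')$. So Lemma 2 applies with $J=\ker\varphi'$. By symmetry it also applies to the reversed product. Hence $a,b>1$, and $L'$ annihilates $(xy\ell')^M\mathcal P$ for some $M$. We may assume $0<\alpha<\beta<1$.

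*The cores are a Pitman pair.* Put
$$J=\{f\in\mathcal A:\ (xy\ell')^M\text{ divides }\varphi'f\}.$$
This is a homogeneous $\partial$-stable ideal, and $L$ annihilates $\varphi(J)$ by commutation. Define $f_i\in\mathcal A$, of degree $i+1$, by
$$f_1=\eta_{c_*},\qquad f_{i+1}=\partial f_i-c_*(i+1+i\beta)\,\xi_2f_i .$$
By (13), and by (14) for the reversed product, $\ell'^{\,i}$ divides $\varphi'f_i$. By (14) itself,
$$\varphi f_{i+1}\equiv c_*(\alpha-i\beta)\,u\,\varphi f_i\pmod{\ell^2}.$$
Since $\alpha<\beta$, the factor $\alpha-i\beta$ never vanishes. So $\ell$ divides each $\varphi f_i$ exactly once.

The element $(\eta_a\eta_b)^Mf_M$ belongs to $J$. Its image under $\varphi$ is not divisible by $\ell^2$, because $c_*\ne a,b$. By Lemma 2(iii) the cores are $\Pi^{\alpha,\theta}$ and $\Pi^{\beta,\theta/\alpha}$.

Finally, the cores commute because $I$ and $O$ are central. By (1) their product in the reverse order is also Gibbs. Part (a) then gives $\theta=\theta/(\alpha\beta)$, so $\theta=0$. ∎

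## 7. General coalescents with Gibbs marginals

Let $q_{\rm BS}$ be the generator of the Bolthausen–Sznitman coalescent. We can now prove the main result, which needs no assumption on the support.

**Theorem 5.** *For a time-homogeneous exchangeable coalescent started from singletons, the following are equivalent:*

- *$p_t$ is Gibbs for two distinct values of $t>0$;*
- *$p_t$ is Gibbs for all $t\geq 0$;*
- *the generator has one of the forms* (i)–(iii) *below, where $\lambda,\nu\ge0$.*

(i) *$q$ is given by (8).*

(ii) *$q=\lambda q_{\rm BS}+\nu(O-I)$.*

(iii) *$q=\lambda(X-I)+\nu(O-I)$, where $X$ has two boxes with frequencies $U$ and $1-U$, and $U$ has a symmetric beta distribution or equals $1/2$.*

*Proof.* In case (i), $p_t$ is Gibbs by Theorem 2. In case (ii), $p_t$ is a mixture of $\Pi^{e^{-\lambda t},0}$ (read as $I$ if $\lambda t=0$) and $O$, with weights $e^{-\nu t}$ and $1-e^{-\nu t}$. In case (iii),
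$$X*X=\mu_2(X)X+(1-\mu_2(X))O.$$
So $I,O,X$ span a subalgebra, all of whose elements have the genus of $X$, and this subalgebra contains $p_t$.

Now suppose that $p_s$ and $p_t$ are Gibbs, with $0<s<t$. If either has genus $-1$, then so does $q$ by (L) and (4), and we are in case (i). This covers the situation where one of them has no core. Assume from now on that neither has genus $-1$.

The two laws commute. They have the same width $\varkappa$, since the set of states that a finite Markov chain occupies with positive probability is the same at all positive times.

If $\varkappa<\infty$, consider the process on $[\varkappa+2]$. It never visits a partition with $\varkappa+1$ boxes. So a partition $\pi$ with $\varkappa$ boxes can be reached only by a single jump, and $p_t(\pi)$ is $q(\pi)$ times a factor independent of $\pi$. Consequently, among partitions with $\varkappa$ boxes, the ratio
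$$p_t(3,1,\dots,1)/p_t(2,2,1,\dots,1)$$
does not depend on $t$. For a Gibbs law this ratio is $1+a$. Hence $p_s$ and $p_t$ have the same genus, and by Lemma 3 the same core.

If $\varkappa=\infty$, Theorem 4(b) applies. Two cases therefore remain.

*The cores coincide.* Then $p_t=Cp_s+C_1I+C_2O$ for some constants. Each of the positive numbers $z=\mu_n(p_s)=e^{-g_ns}$, for $n\ge2$, solves
$$z^{t/s}=Cz+C_1.$$
By strict convexity this equation has at most two positive solutions. If $\varkappa\ge3$, then $\mu_2>\mu_3>\mu_4$ would give three. So $\varkappa=2$, and the core is a partition $X$ as in (iii).

By (L), on the partitions of each $[n]$ the generator is a linear combination of $I,O,X$. These three functions are already independent for $n=3$, so by consistency the coefficients are the same for all $n\geq 3$. Thus $q=\lambda(X-I)+\nu(O-I)$. We have $\lambda\ge0$ because $q(2,1)\ge0$. We have $\nu\ge0$ because $q(n)=\lambda X(n)+\nu\ge0$ for $n\ge2$, and $X(n)\to0$.

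*The cores are $\Pi^{\alpha,0}$ and $\Pi^{\beta,0}$ with $\alpha\ne\beta$.* Since $\mu_n(\Pi^{\alpha,0})=\alpha^{n-1}$, we have
$$(C_0+C_1\alpha^{n-1})^{t/s}=C_0'+C_1'\beta^{n-1},\qquad n\ge2.$$
Here $C_0,C_0'$ are the weights of $I$, and $C_1,C_1'>0$ are the weights of the cores. If $C_0>0$, expansion as $n\to\infty$ gives $\alpha=\beta$. So $C_0=0$, and $p_s=C_1\Pi^{\alpha,0}+(1-C_1)O$. This is the law at time $s$ of a coalescent of type (ii), and by (L) it determines $q$. ∎

When homogeneity is dropped and all increments are required to be Gibbs, a similar dichotomy holds. The coalescent of Theorem 1(a) is an example of the first alternative.

**Theorem 6.** *Let $p_{s,t}$, for $s<t$ in an open interval, be fully supported Gibbs partitions with $p_{r,s}*p_{s,t}=p_{r,t}$. Then either all of them have genus $-1$, or there are a positive strictly decreasing function $\alpha(\cdot)$ and a constant $\theta$ such that the core of $p_{s,t}$ is*
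$$\Pi^{\alpha(t)/\alpha(s),\ \theta/\alpha(s)}.$$

*Proof.* By Theorem 4(a), two adjacent increments either both have genus $-1$ or have cores forming a Pitman pair. Any two increments are linked by a chain of adjacent ones, through an interval lying to the left of both. So all increments have genus $-1$, or none has.

In the latter case each core is the first member of a Pitman pair. Write it as $\Pi^{\alpha(s,t),\theta(s,t)}$, with $0<\alpha(s,t)<1$. The law $p_{r,t}$ gives positive weight to the product of the cores of $p_{r,s}$ and $p_{s,t}$. Ewens–Pitman laws of different positive genera are mutually singular, since $\log K_n/\log n$ converges to the genus [19]. So (1) implies $\alpha(r,t)=\alpha(r,s)\alpha(s,t)$, and we can write $\alpha(s,t)=\alpha(t)/\alpha(s)$.

The Pitman pair condition is $\theta(s,t)=\theta(r,s)/\alpha(r,s)$. It says that $\alpha(s)\theta(s,t)$ takes the same value on adjacent increments. Hence this quantity is constant. ∎

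**Examples.** One time is not enough in Theorem 5. Let $Y$ be the equal mixture of the symmetric Dirichlet$(2)$ partitions with one, two and three boxes. As laws of ranked frequencies, its powers satisfy $Y^{*m}\le CY$ with $C$ independent of $m$. Indeed, the only new component comes from merging two of three boxes, and the beta$(4,2)$ density is bounded by a multiple of the beta$(2,2)$ density. For small $\varepsilon>0$ it follows that
$$q=\sum_{m\ge1}\frac{(-1)^{m-1}\varepsilon^m}{m}\,(Y^{*m}-I)$$
is a generator. Its law $p_1=(I+\varepsilon Y)/(1+\varepsilon)$ is Gibbs of genus $-2$ and width $3$, which is impossible in cases (i)–(iii).

Full support cannot be omitted from Theorem 4(a). By Lévy's arcsine law, coagulating $\Pi^{1/2,0}$ by the partition with two equal frequencies produces two boxes with beta$(\frac12,\frac12)$ frequencies. This is a Gibbs partition of genus $-1/2$.

The first example has finite width. It remains open whether one time suffices in Theorem 5 when the law at that time is fully supported.
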